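# The limiting deficiency of a histogram when the density may vanish

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a density on $[0,1]$ is reduced to its counts in $m$ equal bins. We study the Le Cam distance between the two experiments over a sufficiently large Hölder ball, with no positive lower bound on the density. If the smoothness is $\alpha>2$ and $m=n^{\beta+o(1)}$ with $1/\min(\alpha,3)<\beta<1/2$, the distance converges to $(1-\rho)\rho^{\rho/(1-\rho)}$, where $\rho=(2\alpha\beta-1)/(\alpha-1)$. The limit thus lies strictly between 0 and 1 over a polynomial range of $m$. For every $\alpha>2$, equivalence holds if and only if $m\ge n^{1/2-o(1)}$. For such balls with any $\alpha>0$, we also find the necessary and sufficient number of equal bins per axis in the periodic and multivariate cases. It is $m\gg n^{1/\min(\alpha,3)}$ for periodic densities in any dimension, and $m\gg n^{1/\min(\alpha,2)}$ on a cube of dimension at least two.

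*Keywords:* asymptotic equivalence of experiments, deficiency, density estimation, grouped data

## 1 Introduction

This paper measures the information lost by binning a sample from a smooth density that is allowed to have zeros. The starting point is Theorem 2 of Carter (2006). For densities on $[0,1]$ that exceed $\epsilon$ and lie in a Hölder ball of order $1<\alpha\le2$ and radius $M$, it bounds the deficiency of $m$ equal bins by

$$3M\epsilon^{-1/2}n^{1/2}\left(m^{-\alpha}+m^{-3/2}\right).\tag{1}$$

The proof spreads each binned observation with a triangular kernel, and the term $m^{-3/2}$ comes from the ends of the interval. For fixed $\epsilon>0$ and $\alpha\ge3/2$, any $m\gg n^{1/3}$ is therefore enough. The bound says nothing about a class containing $6x(1-x)$. We determine how far the assumption $f>\epsilon$ can be dropped, allowing every randomization and every degree of smoothness.

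The ends of the interval turn out to be decisive. If $f(x)\approx b+x$ near 0 with $b$ small, the Fisher information about $b$ is about $n\int dx/x$. It is spread evenly on a logarithmic scale. The scale begins at $n^{-1/2}$, the size of the smallest observation. It ends at $n^{-1/(2\alpha)}$, the distance over which the Hölder condition allows a barely detectable change in $b$ to be undone. Binning removes the part below $1/m$, which is a fixed fraction of the whole when $m$ is a power of $n$. We prove that, once the bins are fine enough for the interior, these two lost fractions account exactly for the limiting deficiency over the entire ball.

Nussbaum (1996), Carter (2002) and Brown et al. (2004) compared density estimation with Gaussian experiments for densities bounded away from zero. Mariucci (2015) allowed more general densities whose irregularities are known in advance. Reiß (2008) took up the regression half of Carter (2006) in higher dimensions. The closest work on small densities is that of Ray and Schmidt-Hieber (2018, 2019), who determined how small the density can be before the white noise approximation fails. They also showed that this approximation fails without a lower bound, so it is not available here. To our knowledge, neither the limit nor the thresholds for $\alpha>2$ below have appeared before.

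Several ingredients are classical. The $\sqrt{n\log n}$ rate at a linear zero appears in Woodroofe (1972). Deficiencies between Gaussian shifts were computed by Hansen and Torgersen (1974). We localize with a pilot sample as in Nussbaum (1996), and pass to Poisson sample sizes as in Low and Zhou (2007).

### 1.1 Le Cam's deficiency

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The deficiency of $\mathcal P=\{P_f\}$ relative to $\mathcal Q=\{Q_f\}$ is

$$\delta(\mathcal P,\mathcal Q)=\inf_K\sup_f\|P_fK-Q_f\|,$$

where $K$ ranges over Markov kernels. It obeys the triangle inequality and cannot increase when the parameter set is restricted. For any prior and any gain function with values in $[0,1]$, the best expected gain in $\mathcal Q$ exceeds that in $\mathcal P$ by at most $\delta(\mathcal P,\mathcal Q)$.

We use one further general fact (Le Cam, 1986). On a finite parameter set, if the vector of likelihood ratios converges in law to that of a Gaussian shift, then both deficiencies between the experiments and that shift tend to zero.

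For nonnegative functions put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Pointwise,

$$(\sqrt f-\sqrt g)^2\le\min\{|f-g|,\ (f-g)^2/f\}.\tag{2}$$

Samples of size $n$ from densities $f$ and $g$ are within $\sqrt n\,H(f,g)$ in total variation. The same bound holds for Poisson processes with intensities $nf$ and $ng$, whose laws have Hellinger affinity $\exp\{-nH^2(f,g)/2\}$.

### 1.2 Main results

Let $q$ be the largest integer strictly below $\alpha$. The class $\mathcal F(\alpha,M,\epsilon)$ consists of the densities $f\ge\epsilon$ on $[0,1]^d$ whose partial derivatives of orders $0,\dots,q$ are bounded by $M$, and whose derivatives of order $q$ are Hölder with exponent $\alpha-q$ and constant $M$. In the *periodic class* these conditions are imposed on the periodic extension of $f$. Throughout, $M$ is fixed and at least a constant $M_0(\alpha)$, so that a few fixed smooth densities satisfy the bounds with room to spare.

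Divide each axis into $m=m_n\ge2$ equal intervals. Let $\delta_{n,m}$ be the deficiency of the $m^d$ counts relative to the $n$ independent observations. The reverse deficiency is zero, so $\delta_{n,m}$ is the Le Cam distance. Define

$$G(\rho)=(1-\rho)\rho^{\rho/(1-\rho)}\quad(0<\rho<1),\qquad G(1)=0.$$

**Theorem 1** *Let $d=1$ and $\alpha>2$, and take the nonperiodic class $\mathcal F(\alpha,M,\epsilon_n)$ with $0\le\epsilon_n\le1/2$. Suppose that*

$$\frac{\log m}{\log n}\to\beta>\frac1{\alpha\wedge3},\qquad-\frac{\log(\epsilon_n+n^{-1/2})}{\log n}\to\gamma.$$

*If $\beta\ge\gamma$, then $\delta_{n,m}\to0$. If $\beta<\gamma$, then*

$$\delta_{n,m}\to G(\rho),\qquad\rho=\frac{2\alpha\beta-1}{2\alpha\gamma-1}.$$

Always $0\le\gamma\le1/2$, and $\gamma=1/2$ when $\epsilon_n=0$. For example, $\alpha=3$, $\epsilon_n=0$ and $m\sim n^{2/5}$ give the limit $0.1305\ldots$. The proof is in Section 3.

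**Theorem 2** *Let $\epsilon=0$, $\alpha>0$ and $d\ge1$.*

*(a) For the periodic class, $\delta_{n,m}\to0$ if and only if $nm^{-(\alpha\wedge3)}\to0$.*

*(b) For the nonperiodic class with $d\ge2$ or $\alpha\le2$, $\delta_{n,m}\to0$ if and only if $nm^{-(\alpha\wedge2)}\to0$.*

*(c) For the nonperiodic class with $d=1$ and $\alpha>2$, $\delta_{n,m}\to0$ if and only if $\liminf\log m/\log n\ge1/2$.*

*Moreover, $\delta_{n,m}\to1$ if $nm^{-(\alpha\wedge3)}\to\infty$ in (a) or (c), or if $nm^{-(\alpha\wedge2)}\to\infty$ in (b). For $\alpha\le2$, both classes have $\delta_{n,m}\asymp\min(1,nm^{-\alpha})$.*

Carter's kernel attains the thresholds in (a) and (b). For periodic densities it keeps gaining from smoothness up to $\alpha=3$, and no randomization improves the threshold after that. Sufficiency in (a) and (b) is shown in Section 2.1, sufficiency in (c) follows from Theorem 1, and the lower bounds are in Section 4.

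*Remark:* In (c), counts in $\sqrt n/\log n$ bins are equivalent to the sample, although the triangular kernel fails for them. At the single exponent $\beta=1/(\alpha\wedge3)$ we do not determine the limit in general. Section 5.3 shows that the loss at the edges can be avoided by using unequal bins.

## 2 Smoothing and Poisson sampling

### 2.1 The triangular kernel

In one dimension, let $B_j$ be the piecewise linear function that equals 1 at the $j$th bin midpoint and 0 at the other midpoints. On the two outer half-bins it is continued as a constant, or periodically for the periodic class. Carter's randomization replaces each observation in bin $j$ by a draw from the density $mB_j$. In higher dimensions it does this in every coordinate. After a random ordering, the output is a sample from $\hat f$, the multilinear interpolant of the bin averages of $f$.

Let $D$ be the whole cube for the periodic class, and $[1/m,1-1/m]^d$ otherwise. Section 5 proves that, uniformly over the class,

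$$\|\hat f-f\|_1\lesssim m^{-(\alpha\wedge2)},\qquad\int_D\Big(\sqrt{\hat f}-\sqrt f\Big)^2\lesssim m^{-(\alpha\wedge3)}.\tag{3}$$

Hence $\delta_{n,m}\lesssim nm^{-(\alpha\wedge2)}$ for both classes, and $\delta_{n,m}^2\lesssim nm^{-(\alpha\wedge3)}$ for the periodic class. These are the upper bounds needed in Theorem 2(a) and (b).

### 2.2 Poisson sample sizes

Let $\mathcal P_n$ observe a Poisson process of intensity $nf$, and let $\bar{\mathcal P}_n$ observe its bin counts. Put $n^\pm=n\pm\sqrt n\log n$.

**Lemma 1** *Uniformly in $m$ and $\epsilon$,*

$$\delta(\bar{\mathcal P}_{n^+},\mathcal P_{n^+})-o(1)\le\delta_{n,m}\le\delta(\bar{\mathcal P}_{n^-},\mathcal P_{n^-})+o(1).$$

*Proof.* By discarding observations at random we can pass, with error $o(1)$, from a Poisson($n^+$) sample to a sample of size $n$, and from that to a Poisson($n^-$) sample. This works for binned and unbinned data. By the triangle inequality it remains to show that $\delta(\mathcal P_{n^-},\mathcal P_{n^+})\to0$.

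Thin the process into two independent halves. By Bernstein's inequality, a histogram of the first half with about $\sqrt n$ cubic cells is uniformly within $n^{-c}$ of $f$ with probability $1-o(1)$, for some $c>0$. Subtract $n^{-c}$ and take the positive part. On that event the result satisfies $0\le\tilde f\le f\le\tilde f+2n^{-c}$.

Add to the second half a Poisson process of intensity $(n^+-n^-)\tilde f$. Given the first half, the squared Hellinger distance between the resulting intensity and the desired one is at most

$$\int\frac{(n^+-n^-)^2(f-\tilde f)^2}{n^-f/2}\lesssim n^{-c}\log^2n\to0.\qquad\square$$

Our conditions on $m$ and $\epsilon$ are unchanged when $n$ is replaced by $n^\pm$. We may therefore prove the asymptotic statements in the Poisson model.

### 2.3 A Gaussian limit

**Lemma 2** *Let $\mathcal E_n$ observe a Poisson process with integrable intensity $g_n+t\psi_n\ge0$, where $t\in[0,T]$. Suppose that there are sets $A_n$, off which $g_n>0$, such that*

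$$\int_{A_n}|\psi_n|\to0,\qquad\sup_{A_n^c}\frac{|\psi_n|}{g_n}\to0,\qquad\int_{A_n^c}\frac{\psi_n^2}{g_n}\to J<\infty.$$

*Then both deficiencies between $\mathcal E_n$ and $\{N(t\sqrt J,1):t\in[0,T]\}$ tend to zero.*

*Proof.* The law of the process on $A_n$ is within $T\int_{A_n}|\psi_n|$ of its law at $t=0$, so this part can be ignored. On $A_n^c$ put $v=\psi_n/g_n$. The log likelihood ratio is $\sum_i\log(1+tv(X_i))-t\int\psi_n$.

At $t=0$, the centered variable $Z_n=\sum_iv(X_i)-\int\psi_n$ has variance tending to $J$ and higher cumulants tending to 0. Also $\sum_iv(X_i)^2\to J$ in probability. The log likelihood ratio is therefore $tZ_n-t^2J/2+o_P(1)$ with $Z_n\Rightarrow N(0,J)$. This proves the claim on finite subsets of $[0,T]$.

By (2), the laws on $A_n^c$ are Lipschitz in $t$ for total variation, uniformly for large $n$. So are the Gaussian laws. Taking finer finite subsets completes the proof. $\square$

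We call $J$ the information of the limit. For later use, comparing the laws of the squared radius gives

$$\|N(0,I_2)-N(0,\rho^{-1}I_2)\|=\max_{y>0}\,(e^{-\rho y}-e^{-y})=G(\rho).\tag{4}$$

## 3 Binning on the interval

### 3.1 The lower bound

Here we assume only that $1/(2\alpha)<\beta<\gamma$, and show that

$$\liminf\delta_{n,m}\ge G(\rho).\tag{5}$$

Take a smooth $\psi$ on $[0,\infty)$ that equals 1 on $[0,1]$, vanishes on $[3,\infty)$ and has integral zero. Put $\ell=n^{-1/(2\alpha)}$ and $\tau=(n\log n)^{-1/2}$. For $t\in[0,T]^2$ define

$$f_t(x)=\epsilon_n+6(1-\epsilon_n)x(1-x)+t_1\tau\psi(x/\ell)+t_2\tau\psi((1-x)/\ell).$$

The perturbations have Hölder norm $O(\tau\ell^{-\alpha})=o(1)$. Where they are negative, $f_0-\epsilon_n\gtrsim\ell\gg\tau$. Thus $f_t$ belongs to the class for large $n$.

The two ends give independent observations, and the law of the rest does not depend on $t$. Note that $\epsilon_n+n^{-1/2}\ll1/m\ll\ell$. For the unbinned data at the left end, Lemma 2 applies with $A_n=[0,n^{-1/2}]$ and information

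$$\lim\frac1{\log n}\int_{n^{-1/2}}^{3\ell}\frac{\psi(x/\ell)^2}{f_0(x)}\,dx=\frac16\Big(\gamma-\frac1{2\alpha}\Big).$$

For the counts it applies with $A_n$ empty, because $m\tau\to0$. The average of $f_0$ on bin $j\le3m\ell+1$ is $(6+o(1))(j-\frac12)/m$, so the information is

$$\lim\frac1{6\log n}\sum_{j\le m\ell}\frac1{j-1/2}=\frac16\Big(\beta-\frac1{2\alpha}\Big).$$

The right end is the same, and the ratio of these two numbers is $\rho$. After rescaling $t$, it follows that $\liminf\delta_{n,m}$ is at least the deficiency of $\{N(t,\rho^{-1}I_2)\}$ relative to $\{N(t,I_2)\}$ on an arbitrarily large square.

Put the uniform prior on that square, and let an action $z$ gain 1 when $|z-t|^2\le2y$. In the second experiment, reporting the observation gains $1-e^{-y}$. In the first, the integral of the Gaussian density over a disc of radius $\sqrt{2y}$ is at most $1-e^{-\rho y}$, wherever the disc is centered. Observations inside the square therefore contribute at most $1-e^{-\rho y}$ to the expected gain. The probability of an observation outside tends to zero as the square grows. Now (4) gives (5).

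### 3.2 The construction

For the upper bound, decrease $\beta$ if necessary so that

$$\frac1{\alpha\wedge3}<\beta<\frac12,\qquad x_0:=n^{-\beta}\ge\frac1m\quad\text{for large }n.$$

Define $\rho$ from this $\beta$, with $\rho=1$ if $\beta\ge\gamma$. By continuity, it suffices to prove the upper bound $G(\rho)$ for each such choice.

Apply the triangular kernel and keep only the points in $[x_0,1-x_0]$. By (3), the result is within $o(1)$ of a Poisson process of intensity $nf$ on that interval. We treat it as exactly such a process. The task is to restore the missing ends.

Fix $0<\eta<1$. Thin the process into three independent *pilots*, each of intensity $\eta nf/3$, and a remainder. Let $\mathcal C'$ observe the remainder. Let $\mathcal P'$ observe the remainder together with an independent process of intensity $nf$ outside $[x_0,1-x_0]$.

The pilots will select, from a countable family, a subset $\Theta$ of the class that contains the true density with probability at least $1-\eta$. We apply to the remainder a nearly optimal randomization for $\Theta$, and then put the pilot points back. This gives

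$$\delta(\bar{\mathcal P}_n,\mathcal P_n)\le o(1)+\eta+\sup_\Theta\delta_\Theta(\mathcal C',\mathcal P'),\tag{6}$$

where $\delta_\Theta$ is the deficiency with the parameter restricted to $\Theta$. Empty sets $\Theta$ can be disregarded. In the rest of Section 3, constants may depend on $\eta$. All constants and $o(1)$ terms are uniform in $\Theta$ and in its members.

Starting from the whole class, each pilot removes the densities that disagree with a bounded number of statistics. These are chosen in the light of the earlier pilots and are of two kinds.

The first kind is the count $N$ in an interval $I$. Since $E(\sqrt N-\sqrt{EN})^2\le1$, it estimates $(\int_If)^{1/2}$ to within $Cn^{-1/2}$ with probability as close to 1 as we wish. Keep the densities within that distance of the estimate. Any two of them satisfy

$$\Big|\int_I(f-g)\Big|\lesssim\Big(\frac1n\int_Ig\Big)^{1/2}+\frac1n.\tag{7}$$

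The second kind is a sum $\sum_i\varphi(X_i)$, rounded to a fine grid. If $\int\varphi^2f\le v$ on the current set, Chebyshev's inequality similarly lets us keep a subset on which

$$\Big|\int\varphi\,(f-g)\Big|\lesssim(v/n)^{1/2}.\tag{8}$$

The constants are chosen so that the total probability of removing the true density is at most $\eta$. We describe the three stages at the left end. The right end is treated in the same way at the same time.

**Stage 1: the slope.** Put $h=n^{-1/3}$ and $\Lambda=(h/x_0)^{1/2}$, which is a positive power of $n$. Use the counts in $[h,2h]$ and $[2h,3h]$. Choose a surviving $g$ and set

$$a=g'(0),\qquad S=g(0)+|a|h+h^2.$$

Then $g\lesssim S$ on $[0,3h]$. By (7), the averages of $f-g$ on the two intervals are $O(h\sqrt S)$ for every surviving $f$. The second derivatives are bounded, so

$$\sup_{[0,h]}|f-g|+h\,|f'(0)-a|\lesssim h\sqrt S.\tag{9}$$

Call the end *flat* if $|a|h\le\Lambda(g(0)+h^2)$. We claim that at a flat end

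$$n\int_0^{x_0}(\sqrt f-\sqrt g)^2\to0.\tag{10}$$

Note that $nx_0h^2=\Lambda^{-2}$. If $g(0)\le h^2$, then $S\lesssim\Lambda h^2$, and the first bound in (2) gives $O(\Lambda^{-3/2})$. If $g(0)>h^2$, then $S\lesssim\Lambda g(0)$ and $g\ge g(0)/2$ on $[0,x_0]$, and the second bound gives $O(\Lambda^{-1})$. A flat end needs no further stages.

Otherwise call the end *steep*. Since $g(h)\ge0$, we have $ah\ge-g(0)-Mh^2$. At a steep end this forces $a>0$ for large $n$. Hence $S\le2ah$, and (9) shows that every surviving $f$ satisfies

$$\Lambda h<a\le M,\qquad f'(0)=a(1+o(1)),\qquad\epsilon_n\le f(0)\le ah.\tag{11}$$

**Stage 2: the shape.** At a steep end, define

$$\sigma=\sqrt{a/n},\qquad r=\min(a,\sigma^{1/\alpha}),\qquad\ell=r/\log n.$$

We have $h^2\le\sigma\le ah$ and $r\to0$. Since $a>\Lambda h$ and $\alpha>2$, the ratio $\ell/h$ exceeds a fixed positive power of $n$.

Use the counts in $[jr,(j+1)r]$ for $j=1,\dots,q+1$. By (11), $f\lesssim ar$ on these intervals. For survivors $f$ and $g$, (7) bounds the corresponding averages of $f-g$ by a multiple of $\sigma+1/(nr)\le2\sigma$. The remainder in the Taylor expansion of degree $q$ at 0 is $O(r^\alpha)=O(\sigma)$.

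A polynomial of degree $q$ is determined by its averages on $q+1$ disjoint intervals. Rescaling by $r$ therefore gives $|(f-g)^{(j)}(0)|\lesssim\sigma r^{-j}$ for $j\le q$. Consequently

$$|(f-g)(x)-(f-g)(0)|\lesssim\sigma x/r,\qquad0\le x\le r.\tag{12}$$

Choose a new surviving $g$, keeping $a$ unchanged, and put $u=g-g(0)$. On $[0,\ell]$, (11) gives $u(x)=ax(1+o(1))$ and $f(x)\ge ax/2$. Thus

$$n\int_0^\ell\Big(\sqrt f-\sqrt{f(0)+u}\Big)^2\lesssim n\int_0^\ell\frac{\sigma^2x^2}{r^2ax}\,dx\le\frac{\ell^2}{r^2}\to0.\tag{13}$$

Up to negligible error, the only unknown on $[0,\ell]$ is now $f(0)$.

**Stage 3: the intercept.** Use $\varphi(x)=x^{-1}\mathbf 1\{h\le x\le\ell\}$. Since $f(x)\lesssim ax$ on its support, we may take $v\asymp a\log n$ in (8). By (12),

$$\int\varphi\,(f-g)=(f-g)(0)\log(\ell/h)+O(\sigma),$$

and $\log(\ell/h)\asymp\log n$. So on the final set $\Theta$ we can write

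$$f(0)=b+t\tau,\qquad b=\inf_{g\in\Theta}g(0),\qquad\tau=\frac{\sigma}{\sqrt{\log n}},\qquad0\le t\le T,\tag{14}$$

with $T$ independent of $n$ and $\Theta$.

### 3.3 Bounding the remaining deficiency

Take any sequence of sets $\Theta$ produced above. Passing to a subsequence, we may assume that each end is always flat or always steep. At a steep end we may also assume that

$$a=n^{-s+o(1)},\qquad\frac{b+\sigma}a=n^{-\nu+o(1)}.$$

Then $\ell=n^{-\lambda+o(1)}$, where

$$\lambda=\lambda(s)=\max\Big(s,\frac{1+s}{2\alpha}\Big),\qquad s\ge0,\qquad\lambda<\frac13\le\nu.$$

Because $b\ge\epsilon_n$ and $a\le M$, we have $(b+\sigma)/a\gtrsim(\epsilon_n+n^{-1/2})/\sqrt a$. Hence

$$\nu\le\gamma-s/2.\tag{15}$$

Consider the parts of $\mathcal C'$ and $\mathcal P'$ on $[0,\ell]$. By (13) and (14), we may replace $f$ there by $b+u+t\tau$. Lemma 2 applies to both parts with $A_n=[0,\sigma/a]$. Indeed, $n\tau\sigma/a=(\log n)^{-1/2}$, and off $A_n$ we have $\tau/(b+u)\lesssim\tau/\sigma\to0$. Moreover,

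$$\frac{n\tau^2}{b+u(x)}=\frac{1+o(1)}{(x+b/a)\log n}.$$

Integrating shows that the limiting informations $J_1$ of $\mathcal C'$ and $J_2$ of $\mathcal P'$ satisfy

$$J_1=(1-\eta)(\min(\nu,\beta)-\lambda),\qquad J_2=J_1+(\nu-\beta)_+\le\nu-\lambda.$$

We claim that

$$J_1\ge\rho'J_2,\qquad\rho'=(1-\eta)\rho.\tag{16}$$

This is immediate if $\nu\le\beta$. Otherwise (15) gives $s<s^*:=2(\gamma-\beta)$. We have $s^*\le1-2\beta<\beta$ and $(1+s^*)/(2\alpha)\le1/\alpha<\beta$, so $\lambda(s^*)<\beta$. Put $\theta=s/s^*$. Convexity of $\lambda(\cdot)$ and (15) give, respectively,

$$\beta-\lambda\ge(1-\theta)\Big(\beta-\frac1{2\alpha}\Big),\qquad\nu-\beta\le(1-\theta)(\gamma-\beta).$$

Therefore $(\beta-\lambda)/(\nu-\lambda)\ge\rho$, which proves (16).

At a flat end, use the piece $[0,x_0]$ in place of $[0,\ell]$. By (10), both limits are trivial there, and (16) holds with $J_1=J_2=0$.

The two end pieces and the middle are independent. The middle is identical in the two experiments and is left alone. At each end, (16) allows us to turn $N(t\sqrt{J_1},1)$ into $N(t\sqrt{J_2},1/\rho')$ by rescaling and adding independent noise. The target is $N(t\sqrt{J_2},1)$. By (4), the joint error at the two ends is $G(\rho')$.

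The sequence of sets was arbitrary, so (6) yields

$$\limsup\delta(\bar{\mathcal P}_n,\mathcal P_n)\le\eta+G((1-\eta)\rho).$$

Let $\eta\to0$. Together with Lemma 1 and (5), this proves Theorem 1.

## 4 Lower bounds for the number of bins

In this section $\epsilon=0$. The first two examples are periodic functions of the first coordinate, so they apply to both classes in every dimension.

### 4.1 Bumps inside bins

Fix an integer $k\ge2$ and a smooth periodic density $f_0$ that vanishes on $[0,1/2]$. Let $\phi\ge0$ be smooth, with integral 1 and support in $(0,1)$. For $i=0,\dots,k-1$ put

$$g_i(x)=(1-p)f_0(x)+cm^{-\alpha}\sum_{j=0}^{\lfloor m/2\rfloor-1}\phi\big(k(mx-j)-i\big),$$

where $p\asymp m^{-\alpha}$ is the mass of the second term. For small $c=c(k,\alpha)$ these densities lie in the class.

They have identical bin probabilities, whereas a single exact observation in $[0,1/2]$ identifies $i$. Guessing $i$ under the uniform prior gives

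$$\delta_{n,m}\ge(1-1/k)\{1-(1-p)^n\}.$$

Thus $\delta_{n,m}\gtrsim\min(1,nm^{-\alpha})$. Since $k$ is arbitrary, $\delta_{n,m}\to1$ when $nm^{-\alpha}\to\infty$.

### 4.2 A double zero

Let $f_b(x)=1+(1-b)\cos2\pi x$, and let $\bar f_b$ be obtained by averaging over each bin. We have $f_0\asymp(x-\frac12)^2$ and $\bar f_0\gtrsim(x-\frac12)^2+m^{-2}$. For fixed distinct integers $i,j\ge0$ and $b\to0$,

$$H^2(f_{ib},f_{jb})\asymp b^{3/2},\qquad H^2(\bar f_0,\bar f_{jb})\lesssim b^2m.$$

The upper bounds follow from (2). The lower bound comes from the interval $|x-\frac12|\le\sqrt b$.

If $m^3/n\to0$, choose $b$ with $nb^{3/2}\to\infty$ and $nb^2m\to0$. The full data distinguish $f_b,\dots,f_{kb}$ with vanishing error, while the laws of the counts merge. As $k$ is arbitrary, $\delta_{n,m}\to1$.

If $m^3\asymp n$, take $b=m^{-2}$. Then $nH^2(f_0,f_b)$ is bounded, and

$$H^2(f_0,f_b)-H^2(\bar f_0,\bar f_b)=2\sum_{\text{bins }I}\Big\{\Big(\int_If_0\int_If_b\Big)^{1/2}-\int_I\sqrt{f_0f_b}\Big\}.$$

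Every term is nonnegative. In the variable $y=m(x-\frac12)$, one of the bins is $[0,1]$ or $[-\frac12,\frac12]$. On it $m^2f_0\to2\pi^2y^2$ and $m^2f_b\to2\pi^2y^2+1$. These limits are not proportional, so that bin contributes at least a constant times $m^{-3}$.

The Hellinger affinity of the two binned Poisson laws therefore exceeds that of the unbinned laws by a positive constant. Affinity cannot decrease under a randomization and is uniformly continuous in total variation. Hence $\liminf\delta_{n,m}>0$.

### 4.3 A face of the cube

Take the nonperiodic class with $d\ge2$, and suppose that $m\le\Gamma\sqrt n$ for large $n$. We show that for every $\eta\in(0,1)$,

$$\liminf\delta_{n,m}\ge1-\eta^2-e^{-\eta/(16\Gamma)}.\tag{17}$$

Fix a large $B$, and put $b=B/\sqrt n$ and $k=\lceil\log^3n\rceil$. Let $0\le\phi\le1$ be smooth, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. For independent fair $\theta_j\in\{0,1\}$, set

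$$f_\theta(x)=2x_1+b(1-2x_1)\sum_{j=1}^k\theta_j\,\phi(kx_2-j+1).$$

These are densities in the class for large $n$. Call the strip $(j-1)/k\le x_2<j/k$ *active* if $\theta_j=1$. The statistician must name $N=\lfloor\eta B/8\rfloor$ distinct strips, and wins if all of them are active.

With the full Poisson data, name strips that contain a point with $x_1<\eta/\sqrt n$. The probability that some inactive strip contains such a point is at most $\eta^2$. The number of active strips that contain one is binomial, with mean at least $\eta B/4-o(1)$. By Chebyshev's inequality, the probability of winning is at least

$$1-\eta^2-\frac{16}{\eta B}-o(1).\tag{18}$$

For the binned data, reveal every coordinate except $x_1$, which can only help. The strips are then independent. The likelihood ratio for $\theta_j$ is $L_j=\prod(1+v)$, taken over the points in strip $j$, where

$$v=b\,\phi(kx_2-j+1)\,\frac{1-2x^*}{2x^*}$$

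and $x^*$ is the midpoint of the bin containing $x_1$. Let $\mu$ be the intensity measure on an inactive strip, and put $U=1+B\Gamma$. Summing over the midpoints gives

$$|v|\le U,\qquad\int v\,d\mu=0,\qquad\int v^2d\mu=O\Big(\frac{\log n}k\Big),\qquad\int v^4d\mu\le\frac{2nb^4m^2}k\le\frac Ck.$$

On an inactive strip, $E_0L_j^i=e^{\kappa_i}$ for each fixed integer $i\ge0$, where $\kappa_i=\int\{(1+v)^i-1\}\,d\mu=O(k^{-1}\log n)$. Thus $e^{\kappa_i}=1+\kappa_i+o(1/k)$. For fixed even $p\ge4$, the binomial theorem gives

$$E_0(L_j-1)^p=\int v^p\,d\mu+o(1/k)\le\frac{CU^{p-4}+o(1)}k.$$

Under the prior, the data in strip $j$ have density $(1+L_j)/2$ relative to the inactive law. On the event $L_j>1+2U$, this density is at most $(L_j-1)^p/(2U)^{p-1}$. Hence

$$P\Big(\max_jL_j>1+2U\Big)\le C2^{1-p}+o(1).$$

Since $p$ is arbitrary, this probability tends to zero.

Outside that event, the strips are independent a posteriori, and each is active with probability at most $1-1/(2+2U)$. No rule can win with probability above $\exp\{-N/(2+2U)\}+o(1)$. Compare this with (18) and let $B\to\infty$ to obtain (17).

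The right side of (17) is positive for small $\eta$. If $m/\sqrt n\to0$, letting $\Gamma\to0$ and then $\eta\to0$ gives $\delta_{n,m}\to1$.

We can now complete Theorem 2 by passing to subsequences. Sections 4.1 and 4.2 give necessity in (a), and Sections 4.1 and 4.3 give necessity in (b). They also give the statements following (c). For (c), take a subsequence on which $\log m/\log n\to\beta\in[0,\infty]$. The deficiency tends to zero if $\beta>1/2$ by Section 2.1, and if $\beta=1/2$ by Theorem 1. It stays away from zero if $1/(2\alpha)<\beta<1/2$ by (5), and if $\beta\le1/(2\alpha)$ by Section 4.1.

## 5 Bounding the Hellinger distances

It remains to prove (3). In this section $h=1/m$.

### 5.1 One dimension

The next lemma takes the place of the factor $\epsilon^{-1/2}$ in (1). It rests on the classical sublevel estimate of van der Corput type: a function with a large second derivative cannot stay small for long.

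**Lemma 3** *Let $2<\alpha\le3$. Suppose that $f\ge0$ on $[0,1]$, $|f''|\le M$, and $|f''(x)-f''(y)|\le M|x-y|^{\alpha-2}$. Then*

$$\int_0^1\min\Big(h^2|f''|,\frac{h^4f''^2}f\Big)\le C(\alpha,M)\,h^\alpha.$$

*Proof.* First let $I$ be an interval on which $\lambda/2\le|f''|\le3\lambda$. If $\{x\in I:f(x)\le t\}$ has measure greater than $2y$, it contains three points with gaps at least $y$. Their second divided difference is at most $2t/y^2$ and at least $\lambda/4$ in absolute value. So this set has measure $O(\sqrt{t/\lambda})$. Splitting at the levels $t=4^ih^2\lambda$ bounds the integral over $I$ by

$$C\sum_{i\ge0}(4^{-i}h^2\lambda)(2^ih)\lesssim h^3\lambda.$$

The set where $|f''|\le h^{\alpha-2}$ contributes at most $h^\alpha$. For each $\lambda=2^ih^{\alpha-2}\le M$ with $i\ge0$, divide $[0,1]$ into equal intervals of length $r_\lambda\asymp\lambda^{1/(\alpha-2)}$ on which $f''$ varies by at most $\lambda/2$. The intervals that meet $\{\lambda<|f''|\le2\lambda\}$ lie in $E_\lambda=\{\lambda/2\le|f''|\le3\lambda\}$. There are thus at most $|E_\lambda|/r_\lambda$ of them.

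Since $\alpha\le3$, we have $\lambda/r_\lambda\lesssim h^{\alpha-3}$. The sets $E_\lambda$ have bounded overlap, so the remaining contribution is at most

$$Ch^3\sum_\lambda|E_\lambda|\,\lambda/r_\lambda\lesssim h^\alpha.\qquad\square$$

### 5.2 Any dimension

We can write $\hat f(x)=Ef(x+\xi)$, where $\xi$ has independent coordinates bounded by $2h$, with a law depending on $x$. For $x\in D$ the coordinates have mean zero, because linear interpolation of bin averages reproduces linear functions.

If $\alpha\le2$, Taylor's formula gives $|\hat f-f|\lesssim h^\alpha$ on $D$. The complement of $D$ has volume $O(h)$, and the error there is $O(h^{\alpha\wedge1})$. Hence $\|\hat f-f\|_1\lesssim h^\alpha$, which implies both parts of (3).

If $2<\alpha\le3$, the linear and mixed quadratic terms have mean zero on $D$. There

$$|\hat f-f|\lesssim h^2\sum_{i=1}^d|\partial_i^2f|+h^\alpha,$$

and (2) gives

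$$\Big(\sqrt{\hat f}-\sqrt f\Big)^2\lesssim h^\alpha+\sum_{i=1}^d\min\Big(h^2|\partial_i^2f|,\frac{h^4(\partial_i^2f)^2}f\Big).\tag{19}$$

Applying Lemma 3 along lines parallel to the $i$th axis proves the second part of (3). The remaining cases follow because a Hölder ball lies in a ball of any lower order.

### 5.3 Unequal bins

The edge losses in Theorem 1 and Section 4.3 depend on the bins having equal width.

**Proposition** *Let $\alpha>2$, $\epsilon=0$ and $d\ge1$. Round each coordinate of each observation to the nearest of the points*

$$s_j=\sin^2\frac{\pi j}{2(m-1)},\qquad j=0,\dots,m-1.$$

*Over the nonperiodic class, the deficiency of the resulting counts is at most $C(nm^{-(\alpha\wedge3)})^{1/2}$.*

*Proof.* We may assume that $\alpha\le3$. Let $B_j$ be the hat function at $s_j$, and let $I_j$ be the corresponding bin. Then $\int B_j=|I_j|$, so $B_j/|I_j|$ can serve as the triangular kernel. The center of $I_j$ differs from $s_j$ by $(s_{j-1}-2s_j+s_{j+1})/4=O(h^2)$, where $s_{-1}=s_0$ and $s_m=s_{m-1}$.

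The representation in Section 5.2 now holds with $|\xi_i|\lesssim h$ and $|E\xi_i|\lesssim h^2$ at every point. So (19) holds on the whole cube, with the additional terms $\min(h^2|\partial_if|,h^4(\partial_if)^2/f)$.

To bound these, we argue as in Glaeser (1963). Put $z=\min(x_i,1-x_i)$, and move from $x$ a distance $z|\partial_if|/M$ downhill along the $i$th axis. Nonnegativity at the new point gives $f\ge z(\partial_if)^2/(2M)$. Each additional term is therefore at most $C\min(h^2,h^4/z)\le Ch^3z^{-1/2}$, which integrates to $O(h^3)$. Thus $H^2(f,\hat f)\lesssim h^\alpha$. $\square$

In particular, for $\alpha\ge3$ on the interval, these bins retain all the information asymptotically once $m\gg n^{1/3}$. Equal bins require $m\ge n^{1/2-o(1)}$.
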